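# The Rise and Fall of Rule Explosion in Bayesian Regression with Symmetric Fuzzy Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact Bayesian updating with a two-rule Gaussian likelihood gives $2^n$ rules after $n$ observations. We find how many rules a $d$-dimensional regression posterior needs for fixed total-variation error at most $2/5$. The approximators are additive fuzzy systems with constant total firing, nonnegative centroids, and centrally symmetric if-part sets of any shape. They include all Gaussian and elliptical mixtures. The model has a Gaussian prior, Gaussian covariates, and smooth strongly log-concave non-Gaussian noise. The logarithm of the least rule count then has exact order $\min(n,d^2/n)$ with high probability when $1\ll n\ll d^{3/2}$. One rule suffices when $n\gg d^{3/2}$. So the explosion peaks near $n=d$ and recedes until the count drops from exponential in $\sqrt d$ to one. Systems below the exponential bound improve on the Kullback-Leibler error of one Gaussian by at most a constant factor. The worst balanced design has the larger exponent $d^{3/2}/\sqrt n$ when $d\ll n\ll d^2$ and the noise is suitably skewed. Gaussian rules attain this exponent up to logarithms once $n\gg d\log n$. These laws follow from two general theorems that compare a well-conditioned log-concave density with its mirror image. Negative centroids reduce the count from exponential in $\sqrt d$ to polynomial in $d$ at the critical sample size.**

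## I. Rule Explosion in Iterative Bayesian Inference

Additive fuzzy systems can approximate continuous probability density functions (pdfs) on compact sets [1]. Osoba, Mitaim, and Kosko showed that this approximation survives Bayes theorem [2]. They also showed that each update multiplies the rule counts of the prior and the likelihood. They left open how far one can reduce the resulting explosion. Gaussian-sum filters face the same growth [3].

Two rules show the problem. Suppose that we measure $y_i=\langle x_i,\theta\rangle+\xi_i$ for an unknown $\theta\in\mathbb R^d$. Describe the error $\xi_i$ with Gaussian if-part sets:

> Rule 1: If the error is *near 0* then the likelihood is *high*
>
> Rule 2: If the error is *near 1* then the likelihood is *moderate*

A Gaussian prior then gives an exact posterior with $2^n$ rules. Yet large-sample theory says that one Gaussian rule suffices in the end. So the number of *needed* rules must rise and then fall. This paper finds its course when $d$ is large.

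The cause of the explosion is skewness. Gaussian, Cauchy, Laplace, and other common if-part sets are symmetric about their centers. Five such sets fit a skewed beta pdf in [2]. But a high-dimensional posterior is slightly skewed in many directions at once. We show that these small skews add up in the *exponent* of the rule count. No choice of symmetric shape avoids this cost. Table I lists the resulting laws.

**TABLE I.** Order of the logarithm of the least rule count at fixed accuracy. Theorems 4 and 5 give the noise conditions and probabilities.

| Design | Sample size | Log of rule count |
|---|---|---|
| Gaussian covariates | $1\ll n\le d$ | $n$ |
| Gaussian covariates | $d\le n\ll d^{3/2}$ | $d^2/n$ |
| Gaussian covariates | $n\gg d^{3/2}$ | $0$ |
| Worst balanced design | $d\ll n\ll d^2$ | $d^{3/2}/\sqrt n$ |
| Any balanced design | $n\gg d^2$ | $0$ |

The closest earlier work treats a single component. Katsevich [4] and Katsevich and Rigollet [5] showed that Laplace and variational Gaussians are accurate in regular models when $n\gg d^2$. Their leading error term comes from the third derivative of the log posterior. Katsevich also showed that the Laplace method needs this condition in general. Pozza, Durante, and Szabo [6] related the error of one symmetric approximator to the symmetrized posterior. Ma, Wu, and Yang [7] found best approximation rates for finite Gaussian mixtures when the target is itself a Gaussian location mixture.

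The standard lower bound for mixtures comes from Jaakkola and Jordan [8]. It says that $N$ components can lower the Kullback-Leibler error by at most $\log N$. This bound forces only a constant number of rules in our random-design model when $n$ has order $d^{3/2}$. The true number is exponential in $\sqrt d$. We know of no earlier lower bound for such posteriors that holds for all symmetric shapes.

Section II defines the rule bases. Section III bounds the rule count from both sides for general well-conditioned pdfs. Section IV shows what negative centroids can save. Section V states the Rise and Fall Theorem and its fixed-design counterpart. The Appendix gives all proofs.

## II. Symmetric Fuzzy Mixtures and Regular Posteriors

### A. Rule Bases

A standard additive model (SAM) has if-part set functions $a_j$, rule weights $w_j$, then-part volumes $V_j$, and centroids $c_j$ [2]:

$$F(\theta)=\frac{\sum_j w_ja_j(\theta)V_jc_j}{\sum_j w_ja_j(\theta)V_j}.\tag{1}$$

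The denominator is the total firing. It is constant when the weighted sets form a partition of unity. We can also make it constant by scaling down the weights and adding the default rule "otherwise zero" with set function $1-\sum_jw_jV_ja_j$. Then $F$ is a mixture and its normalizer is a sum of set volumes. We count only rules with nonzero centroids.

A *symmetric system* with $N$ rules is a pdf

$$F=\sum_{j=1}^N b_ja_j,\qquad b_j\ge0,\qquad a_j(2\mu_j-\theta)=a_j(\theta).\tag{2}$$

Here each $a_j$ is scaled to be a pdf on $\mathbb R^d$. The centers $\mu_j$ and the shapes are arbitrary and may depend on the target. Capping an unbounded $a_j$ and rescaling gives a set function at arbitrarily small cost. A *Gaussian system* has Gaussian $a_j$ with arbitrary covariances. Some restriction on shape is necessary because an unrestricted set can simply copy the posterior as in the Watkins representation [9].

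Write $\mathrm{TV}(F,f)=\frac12\int|F-f|$ and $\mathrm{KL}(F\|f)=\int F\log(F/f)$. Let $N_\epsilon(f)$ be the least number of rules in a symmetric system with $\mathrm{TV}(F,f)\le\epsilon$. Let $N^G_\epsilon(f)\ge N_\epsilon(f)$ be the least number in a Gaussian system. Both counts are affine invariant. We assume throughout that $0<\epsilon\le2/5$.

### B. Regular Pdfs

Call $f=e^{-U}$ *regular* if $U\in C^3$ and $\alpha I\preceq\nabla^2U\preceq\beta I$ with $\alpha>0$. The letters $c$ and $C$ denote small and large positive constants that may change from line to line. They depend only on $\alpha$ and $\beta$ in Sections III and IV. The norm $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. $W_2$ is the quadratic Wasserstein distance.

We use the Poincaré, concentration, Talagrand, and log-Sobolev inequalities [10]. They state for regular $f$ that

$$\mathrm{Var}_f\,g\le\alpha^{-1}E_f|\nabla g|^2,\tag{3}$$

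$$P_f(g\ge E_fg+t)\le e^{-\alpha t^2/2}\quad\text{if $g$ is 1-Lipschitz},\tag{4}$$

$$\tfrac\alpha2W_2^2(q,f)\le\mathrm{KL}(q\|f)\le\tfrac1{2\alpha}E_q|\nabla\log(q/f)|^2.\tag{5}$$

## III. Skewness Bounds on the Rule Count

Translate $f$ so that it has mean zero. Let $f^-(z)=f(-z)$ be its mirror image.

### A. The Reflection Bound

Define the *total skew*

$$\zeta=\sup\{E_f\varphi:\ \varphi\in C^2\text{ is odd and }\|\nabla^2\varphi\|\le1\text{ everywhere}\}.\tag{6}$$

This is half of Zolotarev's second-order distance [11] between $f$ and $f^-$. Skews in independent coordinates accumulate because a sum of one-variable test functions has a diagonal Hessian.

**Theorem 1:** *Reflection Theorem.* Suppose that $f$ is regular on $\mathbb R^d$ with mean zero and $\zeta^2\ge Cd$. Then every symmetric system $F$ with $\log N\le c\zeta$ obeys

$$\mathrm{TV}(F,f)\ge\tfrac12-e^{-c\zeta^2/d}>\tfrac25,\qquad \mathrm{KL}(F\|f)\ge c\,\zeta^2/d.\tag{7}$$

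The proof builds one set that holds almost all of the mass of $f$ and that misses its own reflection through each of the $N$ centers. The constant $1/2$ is best possible because the single rule $(f+f^-)/2$ has error at most $1/2$.

**Corollary 1.1:** Keep the assumptions on $f$ and $N$. Suppose that a SAM (1) has nonnegative centroids and that its $N$ counted sets are nonnegative, symmetric, and integrable. Suppose that its total firing varies by at most a factor $\kappa$. Then its normalized output has total-variation error at least $1/(1+\kappa)-e^{-c\zeta^2/d}$.

### B. The Transport Bound

Define $\tau^2=E_f\|\nabla^3U\|_F^2$.

**Theorem 2:** *Transport Theorem.* Suppose that $f$ is regular on $\mathbb R^d$ with mean zero.

(a) The rule count obeys

$$\log N_\epsilon(f)\le\frac C\epsilon\left(1+\sqrt d\;W_2(f,f^-)\right).\tag{8}$$

(b) $W_2(f,f^-)\le C\tau$. One Gaussian $G$ has $\mathrm{KL}(G\|f)\le C\tau^2$ and $\mathrm{TV}(G,f)\le C\tau$.

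Part (a) pairs each sample of $f$ with a nearly opposite sample. It then blurs the pair until its midpoint says little about either point. The blurring step is the noise-and-resample move of the proximal sampler [12]. Its cost balances transport against smoothing as in entropic optimal transport [13]. Wyner's soft-covering argument [14] then converts information into a rule count. Eldan [15] used a related low-information decomposition to obtain mixtures of near-product measures. Part (b) is a Poincaré-inequality version of the third-derivative bounds in [4], [5].

**Corollary 2.1:** Let $\psi(z)=\frac12(U(z)-U(-z))$ for such an $f$. Put $\lambda=\sup\|\nabla^2\psi\|$ and $D=\mathrm{KL}(f\|f^-)$. Suppose that $D\ge C\lambda\sqrt d>0$. Then

$$c\,D/\lambda\le\log N_\epsilon(f)\le\frac C\epsilon\left(1+\sqrt{dD}\right).\tag{9}$$

The two sides have the same order when $D$ has order $d\lambda^2$. This means that the skew spreads evenly over the directions. Regression with random covariates has this property on a ball that holds almost all of the posterior mass.

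## IV. Negative Centroids

The lower bound uses the signs of the centroids. The next theorem drops that restriction and still gives a proper pdf. It squares a sum of Gaussians as in [16], [17] and uses a Hermite expansion of the root density as in [18].

**Theorem 3:** Suppose that $f$ is regular on $\mathbb R^d$. Then some pdf $F$ with $\mathrm{TV}(F,f)\le\epsilon$ is a real linear combination of at most $(d+1)^{C\tau^2/\epsilon^2}$ Gaussians with a common covariance.

## V. Rule Counts in Bayesian Regression

Let $y_i=\langle x_i,\theta\rangle+\xi_i$ for $i=1,\dots,n$. The errors $\xi_i$ are independent with pdf $e^{-\rho}$. Call the noise *admissible* if:

- $\rho$ is real analytic and not quadratic;
- $\rho''$ lies between two positive constants;
- $\rho'''$ and $\rho''''$ are bounded.

Constants in this section depend only on $\rho$.

The two-rule noise $(1-p)\mathcal N(0,1)+p\,\mathcal N(b,1)$ is admissible if $0<p<1$ and $0<b<2$. It has $\rho''=1-b^2q(1-q)$ and $\rho'''=-b^3q(1-q)(1-2q)$. Here $q$ is the logistic function that gives the second rule's share of the pdf.

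### A. Random Designs

Put

$$\eta=\frac d{n+d},\qquad L=n\eta^2,\qquad S=n\eta^3.\tag{10}$$

Then $L$ is within a factor 4 of $\min(n,d^2/n)$. And $S$ is within a factor 8 of $\min(n,d^3/n^2)$.

**Theorem 4:** *Rise and Fall Theorem.* Draw $\theta\sim\mathcal N(0,I/d)$, covariates $x_i\sim\mathcal N(0,I)$, and admissible noise independently. Let $f$ be the posterior pdf of $\theta$.

(a) Suppose that $S\ge C$. Then the following hold with probability at least $1-C/S$.

1. The least rule count obeys
$$cL\le\log N_\epsilon(f)\le CL/\epsilon.\tag{11}$$
2. Every symmetric system with $\log N\le cL$ has $\mathrm{TV}(F,f)\ge\frac12-e^{-cS}$ and $\mathrm{KL}(F\|f)\ge cS$. One Gaussian has $\mathrm{KL}(G\|f)\le CS$.
3. At most $(d+1)^{CS/\epsilon^2}$ Gaussian rules with signed centroids give a pdf with error at most $\epsilon$.

(b) For all $n$ and $d$ we have $N^G_\epsilon(f)=1$ with probability at least $1-CS/\epsilon^2-Ce^{-c(n+d)}$.

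Variational inference minimizes $\mathrm{KL}(F\|f)$. So statement 2 limits every variational method that uses symmetric components in this model. It gains at most a constant factor over one Gaussian until it uses $e^{cL}$ components.

Take $n=\lfloor\delta d^{3/2}\rfloor$ for a small fixed $\delta$ and large $d$. Then $S$ is about $\delta^{-2}$ and $L$ is about $\sqrt d/\delta$. So nonnegative centroids need exponentially many rules in $\sqrt d$ while signed centroids need only polynomially many in $d$.

The upper bound in (11) is an existence result. Its sets depend on the posterior and need not be Gaussian or unimodal. The next theorem gives an upper bound with Gaussian sets.

### B. Fixed Designs

Let the prior be any Gaussian with precision matrix $Q$. The leverages are $\eta_i=x_i^T(Q+\sum_jx_jx_j^T)^{-1}x_i$. Let $\eta_*$ be their maximum. Call the design *balanced* if $\eta_*$ is at most a constant multiple of $d/n$.

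**Theorem 5:** Suppose that the noise is admissible and $n\ge d\ge2$. Put $\ell=\log(n/\epsilon)$.

(a) Every design and every response vector give $\log N_\epsilon(f)\le C(1+d\sqrt{\eta_*})/\epsilon$. One Gaussian rule suffices if $d\eta_*\le c\epsilon^2$. And if $\eta_*\le c/\ell$ then

$$\log N^G_\epsilon(f)\le C\ell^{5/2}\Big(1+\sum_i\eta_i^{3/2}\Big).\tag{12}$$

(b) Suppose that $E\rho'''(\xi_1)\ne0$. Draw $\theta\sim\mathcal N(0,I)$ and observe each coordinate $m=n/d$ times where $C\le m\le cd$. Then with probability at least $1-e^{-cd}$

$$\log N_\epsilon(f)\ge c\,d^{3/2}/\sqrt n.\tag{13}$$

The design in (b) is balanced because $\eta_i=1/(m+1)$. So $d^{3/2}/\sqrt n$ is the exact worst-case order over balanced designs in this range. Gaussian sets attain it up to the factor $\ell^{5/2}$ once $n/d$ exceeds a constant multiple of $\ell$.

The two-rule noise meets the condition in (b) if $p\ne1/2$ and $b$ is small. This holds because $E\rho'''(\xi_1)/b^3\to-p(1-p)(1-2p)$ as $b\to0$.

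## VI. Conclusion

The rule explosion in these regression posteriors is real but temporary. It persists well past $n=d$ even though the posterior is smooth and unimodal. The posterior's asymmetry sets its size. So a better learning law or a new symmetric set shape cannot remove it from a nonnegative mixture. Negative centroids do remove it at the critical sample size.

Two problems remain open. One is the exact exponent for Gaussian sets under random designs. The other is whether a Gaussian SAM can beat these bounds by letting its total firing vary over many orders of magnitude.

## Appendix: Proofs of Theorems

We use (3)–(5) and four other standard facts.

- **(F1)** A log-concave pdf on $\mathbb R$ with mean 0 and variance 1 exceeds a positive absolute constant on $[-1/9,1/9]$ [19].
- **(F2)** An $n\times d$ standard Gaussian matrix $X$ obeys $\sqrt n-\sqrt d-t\le|Xe|\le\sqrt n+\sqrt d+t$ for all unit $e$ with probability at least $1-2e^{-t^2/2}$ [20].
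- **(F3)** The $t$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$ [10].
- **(F4)** The unit sphere in $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points. The norm $\|A\|$ is at most twice the maximum of $|Ae|$ on the net. The same holds with $|e^TAe|$ if $A$ is symmetric [20].

### A. Proof of Theorem 1 and Corollary 1.1

Rescale so that $\alpha=1$. Then $E|z|^2\le d$ by (3). Taylor expansion at 0 gives $\zeta\le d/2$. Pick a test function $\varphi$ in (6) with $h=E\varphi\ge\zeta/2$. Subtract a linear function so that $E\nabla\varphi=0$. This leaves $h$ unchanged.

Put $R^2=h/8$. Put $e_j=\mu_j/|\mu_j|$ and take any unit vector if $\mu_j=0$. Define

$$A=\{z:\ \varphi(z)\ge h/2,\ \ |\langle z,e_j\rangle|\le R\text{ and }|\langle\nabla\varphi(z),e_j\rangle|\le R\text{ for all }j\}.$$

Suppose that $z$ and $z'=2\mu_j-z$ both lie in $A$. Then $2|\mu_j|=\langle z+z',e_j\rangle\le2R$. Oddness and Taylor's theorem give

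$$h\le\varphi(z)+\varphi(z')=\varphi(z)-\varphi(z-2\mu_j)\le2\langle\nabla\varphi(z),\mu_j\rangle+2|\mu_j|^2\le4R^2=h/2.$$

This is impossible. So $A$ misses its reflection through each $\mu_j$. Each $a_j$ thus gives $A$ mass at most $1/2$. Hence $F(A)\le1/2$.

We next bound $f(A^c)$. The functions $\langle z,e_j\rangle$ and $\langle\nabla\varphi(z),e_j\rangle$ are 1-Lipschitz with mean zero. So (4) shows that their constraints fail with total probability at most $4Ne^{-h/16}$. This is at most $4e^{-h/32}$ if $\log N\le\zeta/64$.

The condition $E\nabla\varphi=0$ gives $|\nabla\varphi(z)|\le|z|+\sqrt d$. Let $\Pi$ project onto the ball of radius $2\sqrt d$. Then $\varphi\circ\Pi$ is $3\sqrt d$-Lipschitz. Put $u=|z|-E|z|$. Outside the ball we have $u>\sqrt d$ and $|z-\Pi z|\le u$ and $|z|+\sqrt d\le3u$. So $E|\varphi-\varphi\circ\Pi|\le3Eu^2\le3$. Then (4) gives

$$f(A^c)\le4e^{-h/32}+e^{-d/2}+\exp\left(-\frac{(h/2-3)^2}{18d}\right)\le e^{-c\zeta^2/d}.$$

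The last step uses $\zeta\le d/2$ and $\zeta^2\ge Cd$. This proves the total-variation bound. Data processing gives $\mathrm{KL}(F\|f)\ge F(A^c)\log(1/f(A^c))-\log2$ and so proves (7).

The numerator of the SAM in Corollary 1.1 likewise has no more mass on $A$ than on $A^c$. So $F(A)\le\kappa F(A^c)$ and $F(A^c)\ge1/(1+\kappa)$. Q.E.D.

### B. Proof of Theorem 2 and Corollary 2.1

(a) Put $W=W_2(f,f^-)$. One rule suffices if $W=0$. Otherwise choose $X,X'\sim f$ with $E|X+X'|^2=W^2$. Let $g\sim\gamma=\mathcal N(0,vI)$ be independent of them and put $Y=X'+g$. Draw $X''$ from the conditional law of $X'$ given $Y$ with fresh randomness. Then $(X'',Y)$ has the same law as $(X',Y)$. Define the label

$$\Lambda=(\Lambda_1,\Lambda_2)=(X+Y,\ Y-X'').$$

Then $X+X''=\Lambda_1-\Lambda_2$. So $X''$ is the reflection of $X$ through a point that depends only on $\Lambda$.

The mutual information $\mathcal I=I(X;\Lambda)$ is at most $E\,\mathrm{KL}(\mathrm{law}(\Lambda|X)\,\|\,\gamma\otimes\gamma)$. Split this by the chain rule. The first term is at most $W^2/2v$ by convexity because $\Lambda_1=X+X'+g$. The law of $\Lambda_2$ given $(X,\Lambda_1)$ is the law of $g$ given $Y$. So the second term is

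$$I(g;Y)\le E\,\mathrm{KL}(f(\cdot-g)\|f)=E[U(X'+g)-U(X')]\le\beta vd/2.$$

The choice $v=W/\sqrt{\beta d}$ gives $\mathcal I\le W\sqrt{\beta d}$.

Reflection preserves differential entropy. So $X$ and $X''$ have the same entropy and the same conditional entropy given $\Lambda$. Hence $I(X'';\Lambda)=\mathcal I$. Let $a_\Lambda$ be the average of their two conditional pdfs. Then $a_\Lambda$ is symmetric and $Ea_\Lambda=f$. Convexity gives $E\,\mathrm{KL}(a_\Lambda\|f)\le\mathcal I$.

Put $t=2(\mathcal I+1)/\epsilon$. Split $a_\Lambda=a'+a''$ where $a'=a_\Lambda1\{a_\Lambda\le e^tf\}$. The inequality $x\log x\ge-1/e$ and Markov's inequality give $E\int a''\le(\mathcal I+1/e)/t<\epsilon/2$. Also $Ea'(z)^2\le e^tf(z)^2$. Let $F$ average $N$ independent copies of $a_\Lambda$. Then

$$E\,\mathrm{TV}(F,f)\le\tfrac12\sqrt{e^t/N}+E\!\int a''<\epsilon$$

if $N=\lceil e^t/\epsilon^2\rceil$. Some realization thus proves (8).

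(b) Put $H=E_f\nabla^2U$ and $G=\mathcal N(0,H^{-1})$ and $r(z)=\nabla U(z)-Hz$. Both $r$ and $\nabla r$ have mean zero under $f$. Two uses of (3) give

$$E_f|r|^2\le\tau^2/\alpha^2.\tag{14}$$

Then (5) with reference pdf $G$ gives $W_2(f,G)\le C\tau$. Symmetry of $G$ gives $W\le2W_2(f,G)$. The map $r$ is $\beta$-Lipschitz and so $E_G|r|^2\le C\tau^2$. Now (5) gives $\mathrm{KL}(G\|f)\le C\tau^2$. Pinsker's inequality bounds the total variation.

For Corollary 2.1 note that $D=-2E_f\psi$. The test function $-\psi/\lambda$ gives $\zeta\ge D/2\lambda$. And (5) gives $W^2\le2D/\alpha$. Q.E.D.

### C. Proof of Theorem 3

Use coordinates in which the Gaussian $G$ above is standard. Put $u=\sqrt{f/G}$. Then $E_Gu^2=1$ and (14) gives $E_G|\nabla u|^2\le C\tau^2$. The Hermite terms of $u$ with degree above $k$ thus have squared norm at most $C\tau^2/(k+1)$. So some polynomial of degree $k\le C\tau^2/\epsilon^2$ lies within $\epsilon/4$ of $u$ in $L^2(G)$.

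Each monomial $z^\nu$ is the $L^2(G)$ limit of $\prod_i((e^{\delta z_i}-1)/\delta)^{\nu_i}$ as $\delta\to0$. So a combination of the functions $e^{\delta\langle\nu,z\rangle}$ with $|\nu|\le k$ lies within $\epsilon/2$ of $u$. Its normalization $q$ lies within $\epsilon$. Put $F=q^2G$. Cauchy-Schwarz gives $\mathrm{TV}(F,f)=\frac12E_G|q^2-u^2|\le\epsilon$. And $F$ combines the translates of $G$ by $\delta\nu$ with $|\nu|\le2k$. There are at most $(d+1)^{2k}$ of these. Q.E.D.

### D. Proof of Theorem 4

Put $z=\sqrt{n+d}\,\theta$ and $u_i=x_i/\sqrt{n+d}$. Let $z^*$ be the true parameter and let $M$ have rows $u_i$. Then up to a constant

$$U(z)=\tfrac\eta2|z|^2+\sum_i\rho(y_i-\langle u_i,z\rangle).$$

Fact (F2) gives $\|M\|\le2$ except with probability $Ce^{-c(n+d)}$. It also gives $M^TM\succeq cI$ if $n\ge4d$. And $\eta>1/5$ if $n<4d$. So on this design event $f$ is regular for every $y$ with constants that depend only on $\rho$. We work on this event.

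*Step 1: Upper bounds.* The true $z^*$ has law $f$ given the data. The tensors $u_i^{\otimes3}$ have mean zero and are independent of the noise. So the unconditional mean of $\tau^2$ is

$$E\tau^2=E\Big\|\sum_i\rho'''(\xi_i)u_i^{\otimes3}\Big\|_F^2\le Cn\,E|u_1|^6\le CS.$$

Markov's inequality and Theorem 2(b) prove part (b).

Now assume $S\ge C$ and put $k=\min(n,d)$. Then $S\le n\eta\le k\le2n\eta$ and $n^2/d^3\le1/S$. Let $\Gamma_{ij}=\langle u_i,u_j\rangle^3$ be the Gram matrix of the tensors $u_i^{\otimes3}$. All $|u_i|^2$ lie in $[\eta/2,2\eta]$ except with probability $2ne^{-cd}\le C/S$. The off-diagonal part of $\Gamma$ has expected squared Frobenius norm at most $C\eta^6n^2/d^3\le C\eta^6/S$. So except with probability $C/S$

$$c\eta^3I\preceq\Gamma\preceq C\eta^3I.\tag{15}$$

Also $\sum_{ij}\langle u_i,u_j\rangle^4=\mathrm{tr}(\Gamma MM^T)\le Cn\eta^4$. So for all $z$

$$\|\nabla^3U\|_F^2\le CS,\qquad\|\nabla^4U\|_F^2\le CS.\tag{16}$$

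If $n<d$ then $f$ is the product of a pdf on the span of the $u_i$ and a Gaussian on its complement. Marginalizing preserves symmetric systems and cannot increase TV or KL. Multiplying by the Gaussian factor preserves both errors. So we may work in dimension $k$.

We have $\tau^2\le CS$ and $kS\le2L^2$. Theorems 2 and 3 then give all upper bounds in part (a). We also have $L^2/k\ge S/2$. So Theorem 1 gives the lower bounds once we show that $\zeta\ge cL$.

*Step 2: Many residuals carry skew.* Fix a design as above. Let $\bar z$ be the posterior mean. Put $r_i=y_i-\langle u_i,\bar z\rangle=E[\xi_i|y]$. We claim that except with probability $C/S$

$$|\rho'''(r_i)|\ge c\quad\text{for at least $cn$ indices }i.\tag{17}$$

The derivative of $\bar z$ with respect to $y$ in direction $v$ is $-\mathrm{Cov}_f(z,\sum_iv_i\rho'(y_i-\langle u_i,z\rangle))$. Its norm is at most $C|v|$ by (3). So the map $y\mapsto(r_1,\dots,r_n)$ is $C$-Lipschitz.

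Condition on all responses but $y_i$. The conditional law of $z^*$ has a potential with Hessian at least $\eta I$. Also $|u_i|^2\le2\eta$. So (4) gives $\langle u_i,z^*\rangle$ uniform Gaussian tails about its mean. Let $w$ be $y_i$ minus its conditional mean. Then $w$ has uniform Gaussian tails. Its pdf has a uniform positive lower bound on each fixed interval because it is a convolution with a translate of $e^{-\rho}$.

Write $r_i=r(w)$. Then $Er(w)=E\xi_i$ and so $|r(0)|\le C$. Also

$$E[w(r(w)-r(0))]=E[w\xi_i]=\mathrm{Var}\,\xi_i.$$

The region $|w|>B$ contributes at most half of this for a large constant $B$. So $r([-B,B])$ contains an interval of length $c$ inside a fixed compact set. The analytic function $\rho'''$ vanishes on no interval. So compactness shows that $|\rho'''|$ reaches a uniform level $c$ on every such interval. Lipschitz continuity then gives $|\rho'''(r(w))|\ge c$ on a subinterval of $[-B,B]$ of length $c$. Hence $E\rho'''(r_i)^2\ge c$.

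Put $Z=(\sum_i\rho'''(r_i)^2)^{1/2}$. Then $EZ^2\ge cn$. And $Z$ is a $C$-Lipschitz function of $(z^*,\xi)$ because $y=Mz^*+\xi$. So (3) gives $\mathrm{Var}\,Z\le C/\eta$. Chebyshev's inequality gives $Z^2\ge cn$ except with probability $C/(n\eta)\le C/S$. This proves (17) because $\rho'''$ is bounded.

*Step 3: The odd part has a large mean.* Move the origin to $\bar z$. Let $\psi$ be the odd part of $U$. Define pdfs $f_t\propto e^{-U+(1-t)\psi}$ for $0\le t\le1$. Their potentials are convex combinations of $U(z)$ and $U(-z)$. So they are regular with the same constants. The pdf $f_0$ is even and $f_1=f$. Differentiation in $t$ gives

$$-E_f\psi=\int_0^1\mathrm{Var}_{f_t}\psi\;dt.\tag{18}$$

We have $\nabla^3\psi(z)=-\sum_i\kappa_i(z)u_i^{\otimes3}$ where

$$\kappa_i(z)=\tfrac12\big[\rho'''(r_i-\langle u_i,z\rangle)+\rho'''(r_i+\langle u_i,z\rangle)\big].$$

The variable $\langle u_i,z\rangle$ is log-concave under $f$ with mean zero and variance at most $C$. By (F1) it lies in $[-\delta,\delta]$ with probability at least $c\delta$ for $\delta\le1$. So (17) gives $E_f|\kappa|^2\ge cn$.

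The vector $\kappa(z)$ is $C$-Lipschitz. Also $|\nabla\psi|\le|\nabla U|+\beta|z|$ and $E_f|\nabla U|^2=E_f\Delta U\le\beta k$. So (5) gives $W_2(f,f_t)\le C(1-t)\sqrt k$. Since $k\le n$ we get $E_{f_t}|\kappa|^2\ge cn$ for all $t\in[1-c,1]$.

Fix such a $t$ and put $B_j=E_{f_t}\|\nabla^j\psi\|_F^2$. Then (15) and (16) give $B_3\ge cS$ and $B_4\le CB_3$. Let $\mathcal L=\Delta+\langle\nabla\log f_t,\nabla\rangle$. Integration by parts under $f_t$ gives

$$E|\nabla g|^2=-E[(g-Eg)\mathcal Lg],\qquad E(\mathcal Lg)^2\le E\|\nabla^2g\|_F^2+\beta E|\nabla g|^2$$

for $C^2$ functions $g$ with bounded Hessian. The second relation is the integrated Bochner formula [10]. Sum over the entries $g$ of $\nabla^j\psi$ and use Cauchy-Schwarz. Then for $j=0,1,2$

$$B_{j+1}^2\le\mathrm{Var}_{f_t}(\nabla^j\psi)\,(B_{j+2}+\beta B_{j+1}).$$

The variance sums over entries and is at most $B_j$. The cases $j=2,1,0$ give in turn $B_2\ge cB_3$ and $B_1\ge cB_2$ and $\mathrm{Var}_{f_t}\psi\ge cB_1$. So (18) gives

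$$-E_f\psi\ge cS.\tag{19}$$

Suppose $n\le d$. Then $\eta\ge1/2$ and the test function $-\psi/\beta$ gives $\zeta\ge cS\ge cL$. So assume from now on that $n>d$.

*Step 4: The Hessian barely varies.* We claim for each fixed $B$ that except with probability $Ce^{-cd}$

$$\|\nabla^2U(z^*+w)-\nabla^2U(z^*)\|\le C_B\,\eta\quad\text{for all }|w|\le B\sqrt d.\tag{20}$$

Fix a unit vector $e$. Put $t_i=\langle x_i,e\rangle$ and $\delta_i(w)=\rho''(\xi_i-\langle u_i,w\rangle)-\rho''(\xi_i)$. By (F4) it suffices to show that $\sup_w|\sum_i\delta_i(w)t_i^2|\le C_Bd$ except with probability $Ce^{-3d}$. Each estimate below has at most that failure probability.

The set $\{t:\sum_it_i^6\le30n\}$ has Gaussian measure at least $1/2$. So (F3) gives $t=t'+t''$ with $t'$ in this set and $|t''|\le C\sqrt d$. Let $J$ contain the indices with $|t_i'|>|t_i''|$ and $t_i^2\le n/d$. Then

$$\sum_{i\in J}t_i^6\le Cn,\qquad\max_{i\in J}t_i^2\le n/d,\qquad\sum_{i\notin J}t_i^2\le Cd.\tag{21}$$

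The last bound holds because indices that fail the first condition contribute at most $4|t''|^2$. Those that fail only the second contribute at most $(d/n)^2Cn$. The conditions (21) involve only the $|t_i|$. So we can choose a set $J$ that obeys them as a function of the $|t_i|$ alone. The sums of $t_i^2$ and $t_i^4$ over $J$ are also at most $Cn$.

Indices outside $J$ contribute at most $Cd$ because $\delta_i$ is bounded. Taylor expansion bounds the contribution of $J$ by

$$|w|\,|v|/\sqrt n+C|w|^2\|K\|^2/n.\tag{22}$$

Here $v=\sum_{i\in J}\rho'''(\xi_i)t_i^2x_i$ and $K$ has rows $t_ix_i$ for $i\in J$. Write $x_i=t_ie+x_i^\perp$. The Gaussian vectors $x_i^\perp$ are independent of $t$ and $\xi$.

The $e$-component of $v$ is $\sum_J\rho'''(\xi_i)t_i^3$. Hoeffding's inequality for the signs of the $t_i$ bounds it by $C\sqrt{nd}$. The rest of $v$ is conditionally a centered Gaussian with covariance at most $CnI$. So $|v|\le C\sqrt{nd}$.

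Next $|Ke|^2=\sum_Jt_i^4\le Cn$. Take a unit $e'\perp e$. Then $|Ke'|$ has conditional mean at most $C\sqrt n$. It is $\sqrt{n/d}$-Lipschitz in the Gaussians $\langle x_i,e'\rangle$. So (4) and a net of such $e'$ give $\|K\|\le C\sqrt n$. Hence (22) is at most $C_Bd$. This proves (20).

*Step 5: The test function.* Inequality (4) gives $|z^*-\bar z|\le C\sqrt d$ except with probability $e^{-d}$. Put $R=2\sqrt{d/\alpha}$. Then (20) bounds $\nabla^2\psi(z)=\frac12(\nabla^2U(z)-\nabla^2U(-z))$ in norm by $C\eta$ for $|z|\le2R$.

The odd function $\psi_1(z)=\psi(z)-\langle\nabla\psi(0),z\rangle$ has the same mean as $\psi$. It obeys $|\psi_1|\le C\eta R^2$ and $|\nabla\psi_1|\le C\eta R$ on this ball. Let $\chi$ be a smooth radial cutoff that equals 1 for $|z|\le R$ and 0 for $|z|\ge2R$. Choose it with $0\le\chi\le1$ and $|\nabla\chi|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. Then $\|\nabla^2(\chi\psi_1)\|\le C\eta$ everywhere.

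The bound $|\psi_1|\le\beta|z|^2/2$ holds globally. And $|z|\le2(|z|-E_f|z|)$ when $|z|>R$. So $E_f|(1-\chi)\psi_1|\le2\beta\,\mathrm{Var}_f|z|\le C$. The test function $-\chi\psi_1/(C\eta)$ and (19) now give

$$\zeta\ge\frac{cS-C}{C\eta}\ge cL.$$

The failure probabilities sum to at most $C/S$ because $d\ge S$. Q.E.D.

### E. Proof of Theorem 5

(a) Change coordinates so that $Q+\sum_ix_ix_i^T$ becomes $I$ and the posterior mean becomes 0. The covariates become vectors $u_i$ with $|u_i|^2=\eta_i$ and $\sum_iu_iu_i^T\preceq I$. Drop any zero vectors. Then $f$ is regular and

$$\tau^2\le C\sum_{ij}|\langle u_i,u_j\rangle|^3\le C\eta_*\sum_{ij}\langle u_i,u_j\rangle^2\le Cd\eta_*.$$

Theorem 2 gives the first two claims. We prove (12) by writing each likelihood factor as a default plus a rare exception.

Put $s_i=\langle u_i,z\rangle/|u_i|$. Write $U=U_0+\sum_iR_i(s_i)$ where $U_0$ is the second-order Taylor polynomial at 0. The remainders obey $|R_i^{(j)}(s)|\le C\eta_i^{3/2}|s|^{3-j}$ for $j\le2$. Put $\delta=\epsilon/5$ and $B=C_0\sqrt\ell$ and $\Omega=\{\max_i|s_i|\le B\}$. Then $f(\Omega^c)\le2ne^{-\alpha B^2/2}$ by (4).

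Cut off $R_i$ smoothly between $|s|=B$ and $|s|=2B$. The result $\tilde R_i$ obeys $|\tilde R_i^{(j)}|\le C\eta_i^{3/2}B^{3-j}$. Put $\tilde U=U_0+\sum_i\tilde R_i(s_i)$ and $\tilde f\propto e^{-\tilde U}$. Then $\|\nabla^2\tilde U-\nabla^2U_0\|\le CB\sqrt{\eta_*}\le\alpha/2$ because $\eta_*\le c/\ell$. So $\tilde f$ is regular. The gradients of $U$ and $\tilde U$ agree on $\Omega$ and differ by at most $C|z|$ elsewhere. So (5) gives

$$\mathrm{KL}(f\|\tilde f)\le C\,E_f[|z|^21_{\Omega^c}]\le Cd\,f(\Omega^c)^{1/2}.$$

A large $C_0$ thus gives $\mathrm{TV}(f,\tilde f)\le\delta$ and $\tilde f(\Omega^c)\le2\delta$.

Put $p_i=C_1\eta_i^{3/2}B^3$. Take $C_1$ large and then the constant in $\eta_*\le c/\ell$ small. Then $p_i\le1/4$ and

$$e^{-\tilde R_i}=1-p_i+p_i\omega_i$$

for a 1-Lipschitz function $\omega_i$ with values in $[0,2]$. Convolve $\omega_i1_{[-2B,2B]}$ with a Gaussian of standard deviation $\sigma=\delta/8n$. Replace the integral by a Riemann sum with mesh $c\sigma^3/B$. This gives a nonnegative combination $\hat\omega_i$ of $T\le(n/\epsilon)^C$ Gaussians. It obeys $\hat\omega_i\le\omega_i+\delta/n$ everywhere and $\hat\omega_i\ge\omega_i-\delta/n$ on $[-B,B]$.

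Expand $\prod_i(1-p_i+p_i\hat\omega_i(s_i))$ over the subsets of indices that use $\hat\omega_i$. For each $z$ the normalized terms form the law of independent Bernoulli variables with success probabilities at most $4p_i$. Put $k=\lceil7\sum_ip_i+\log(1/\delta)\rceil$. Subsets of size above $k$ carry a fraction at most $\exp(4(e-1)\sum_ip_i-k)\le\delta$ of the product. Delete them. Multiply the rest by $e^{-U_0}/\int e^{-\tilde U}$ and call the result $F_0$.

Then $F_0\le e^\delta\tilde f$ everywhere and $F_0\ge(1-\delta)^2\tilde f$ on $\Omega$. So $\int|F_0-\tilde f|\le4\delta$. Its normalization $F$ has $\mathrm{TV}(F,f)\le5\delta=\epsilon$. And $F$ is a nonnegative sum of at most $(1+nT)^k$ Gaussians on $\mathbb R^d$. This proves (12).

(b) Put $z=\sqrt{m+1}\,\theta$. The posterior is a product of $d$ independent and identically distributed random scalar pdfs. Consider one of them. It is regular and its potential obeys $|U''''|\le C/m$ and $U'''(z^*)=-(m+1)^{-3/2}\sum_{i\le m}\rho'''(\xi_i)$. Also $E|z^*-\bar z|^2\le C$. So Chebyshev's inequality gives $|U'''(\bar z)|\ge c/\sqrt m$ with probability at least $1/2$ when $m\ge C$. Call such a coordinate good.

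Center a good coordinate at $\bar z$ and put $g(z)=e^{-z^2/2}$. Integration by parts gives $\mathrm{Cov}(U',g)=Eg'=-E[zg]$. Expand $U'$ to second order at 0 to get

$$(1+U''(0))\,E[zg]=-\tfrac12U'''(0)\,\mathrm{Cov}(z^2,g)+O(1/m).$$

Let $z'$ be an independent copy of $z$. Then $\mathrm{Cov}(z^2,g)=\frac12E[(z^2-z'^2)(g(z)-g(z'))]$ has a nonpositive integrand. The variance of $z$ lies in $[1/\beta,1/\alpha]$ by the Cramér-Rao inequality and (3). So (F1) gives $\mathrm{Cov}(z^2,g)\le-c$. Hence one of the odd functions $\pm c\,zg(z)$ has second derivative bounded by 1 and mean at least $c/\sqrt m$.

At least $d/4$ coordinates are good except with probability $e^{-cd}$. The sum of their test functions has a diagonal Hessian of norm at most 1. So $\zeta\ge cd/\sqrt m=c\,d^{3/2}/\sqrt n$. The condition $m\le cd$ gives $\zeta^2\ge Cd$. Theorem 1 now gives (13). Q.E.D.
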